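# Optimal Generalization Performance of Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well *Radial Basis Function* (RBF) networks with free centroids, free receptive fields and a kernel of bounded variation can be learned under the $\ell_p$ loss, $p>1$. For $n$ examples in dimension $d$, we prove an oracle inequality with leading constant one in which competing with $k$ nodes costs the smaller of $kd^2\log n/n$ and a multiple of $n^{-(d+1)/(2d+1)}(\log n)^{d/(2d+1)}$. If $d\ge2$ and the kernel has a jump, this order is optimal for every $k$ and $n$, including the logarithm. The power of $n$ is optimal for every nontrivial kernel. For the Gaussian, exponential and inverse multi-quadratic kernels, the minimax rate over networks of unrestricted size is exactly $n^{-(d+1)/(2d+1)}$.**

***Index Terms*—Structural risk minimization, Oracle inequality, Metric entropy, Minimax rate, Radial basis function networks**

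## I. INTRODUCTION

An RBF network with adjustable receptive fields has $d(d+3)/2$ nonlinear parameters in each node. This flexibility helps approximation but makes estimation harder. *Structural Risk Minimization* (SRM) balances the two effects by charging each network for its size. This paper asks what the correct charge is.

Niyogi and Girosi [3] and Krzyżak and Linder [2] gave early generalization bounds for RBF networks. Lei, Ding and Zhang [1, Theorem 2] sharpened them under the $\ell_p$ loss. In the notation of Section II, they bounded the expected excess risk of an SRM network by

$$\min_k\Big[\beta_p\big(\mathcal E(\mathcal H_k)-\mathcal E(h^*)\big)+c\Big(\frac{kd^2\log n}{n}\Big)^{\frac1{2-\alpha_p}}\Big],\tag{1}$$

where $\beta_p>1$ and $\alpha_p=1\wedge 2/p$. For targets in the closure of the network class, this gives the rate $(d^2\log n/n)^{\frac p{p+2}\wedge\frac p{3p-2}}$, whose exponent never exceeds $1/2$.

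Two lines of general theory already improve parts of Eq. (1). The first is aggregation. Audibert [4] obtained fast rates for $\ell_p$ losses. Vijaykumar [7] extended the analysis of the star algorithm [5], [6] to these losses, and his bound gives leading constant one and remainder $kd^2\log n/n$ for each fixed $k$.

The second is the theory of convex hulls. If single nodes have covering numbers $O(\epsilon^{-v})$, it gives the rate $n^{-(v+2)/(2v+2)}$ for their convex hull [8]–[10]. Siegel and Xu [12] refined the entropy estimates for dictionaries smoothly parameterized by a compact manifold. Extending Makovoz [11], they also proved sharp lower bounds for ridge functions.

Two questions remain for RBF networks.

(1) For the Gaussian and window kernels, $v$ is at least $d(d+3)/2$, and the parameter set is not compact. The convex hull bound therefore has exponent only $1/2+O(d^{-2})$. Does the number of parameters of a node really govern the rate?

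(2) To our knowledge, none of these bounds has been matched from below for RBF networks over the whole range of $k$. What is the smallest possible remainder in Eq. (1), and does it depend on the kernel?

We show that the correct exponent is $1/2+1/(4d+2)$ for every $p>1$ and every nontrivial kernel of bounded variation. The upper bound comes from counting the cells that nodes cut out of the input space, which has dimension only $d$. It carries a fractional power of $\log n$. A construction with random paraboloids shows that this exact power is necessary when $d\ge2$ and the kernel has a jump. For continuous kernels it is not necessary.

Section II fixes the setting and Section III states the results. Section IV bounds the entropy of RBF networks. Section V presents the statistical tools for the upper and lower bounds, and Section VI concludes. The longer proofs are in the appendix.

## II. PROBLEM FORMULATION

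We write $\mu g=\int g\,d\mu$ and $a\wedge a'=\min(a,a')$. The letter $c$ denotes positive constants independent of $n$, $k$, $d$ and the distribution. Constants $C$, and those implicit in $\asymp$, may also depend on $d$ and the kernel. Throughout, $n\ge2$ and

$$\rho_n:=n^{-\frac{d+1}{2d+1}}(\log n)^{\frac d{2d+1}},\qquad N_n:=n^{\frac d{2d+1}}.$$

### A. Learning and minimax risk

The examples $Z_i=(X_i,Y_i)$, $i\le n$, are drawn independently from a law $P$ on $\mathbb R^d\times[-b,b]$, and $P_n$ is their empirical measure. For $p>1$ put

$$\ell_h(x,y)=|h(x)-y|^p,\qquad \mathcal E(h)=P\ell_h,\qquad \mathcal E_{\boldsymbol z}(h)=P_n\ell_h .$$

The target $h^*$ minimizes $\mathcal E$ over all measurable functions, and $\mathcal E(\mathcal H):=\inf_{h\in\mathcal H}\mathcal E(h)$. As usual, suprema and estimators are taken to be measurable. The minimax excess risk of a class $\mathcal H$ is

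$$\inf_{\hat h}\sup_P\big[\mathbb E\mathcal E(\hat h)-\mathcal E(\mathcal H)\big],\tag{2}$$

where $\hat h$ ranges over all estimators.

### B. Radial basis function networks

The kernel $K:[0,\infty)\to[-1,1]$ has total variation at most $V$, where $V\geq1$. A node is a function $K\circ Q$ with $Q(x)=(x-x_0)^TA(x-x_0)$, where $x_0\in\mathbb R^d$ and $A$ is non-negative definite. Let $\mathcal D_K$ be the set of nodes. As in [1], [2],

$$\mathcal H_k=\Big\{w_0+\sum_{i=1}^kw_ig_i:\ g_i\in\mathcal D_K,\ \sum_{i=0}^k|w_i|\le b\Big\}.$$

Put $\mathcal H_\infty=\bigcup_k\mathcal H_k$, and let $\mathcal R_n(k)$ be the quantity (2) for $\mathcal H_k$, $1\le k\le\infty$. **We set $b=1$.** The general case follows by rescaling, which multiplies all risks by $b^p$.

We distinguish three properties of a kernel.

- $K$ is *nontrivial* if it is not almost everywhere equal to a constant.
- $K$ *has a jump* if $K(t_0-)\ne K(t_0+)$ for some $t_0>0$. The window kernel $\mathbf 1_{[0,1]}$ is an example.
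- $K$ is a *Gaussian mixture* if $K(t)=\int e^{-st}\,d\nu(s)$ for a finite signed measure $\nu$ on $[0,\infty)$. By Bernstein's theorem on completely monotone functions, this covers $e^{-t}$, $e^{-\sqrt t}$ and $(1+t)^{-1/2}$.

## III. MAIN RESULTS

Our penalty stops growing at a cap $r_n$:

$$\psi_n(k):=\frac{kd^2\log n}{n}\wedge r_n .$$

For a network $h$, let $\psi_n(h)$ be the value of $\psi_n$ at the least $k\ge1$ with $h\in\mathcal H_k$. We minimize a structural risk twice over $\mathcal H_\infty$, each time to within $1/n$:

$$g_n=\operatorname{argmin}_h\big[\mathcal E_{\boldsymbol z}(h)+2\lambda\psi_n(h)\big],\tag{3}$$

$$h_n=\operatorname{argmin}_h\big[\mathcal E_{\boldsymbol z}(h)+\lambda\psi_n(h)+\gamma P_n(\ell_h-\ell_{g_n})^2\big].\tag{4}$$

Thus $g_n$ is an ordinary SRM network and $h_n$ is a correction of it. By Carathéodory's theorem, neither search needs more than $n+1$ nodes.

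**Theorem 1** (Main result). *Let $p>1$ and $0<\tau\le1$. There are $\lambda,\gamma,c>0$ depending only on $p,V,\tau$, and $C_0$ depending only on $d,V$, such that the following holds with $r_n=C_0\rho_n$. For every $P$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\mathcal E(h_n)\le\inf_k\big[\mathcal E(\mathcal H_k)+c\,\psi_n(k)\big]+\frac{ct}n,\tag{5}$$

$$\mathcal E(g_n)-\mathcal E(h^*)\le\inf_k\big[(1+\tau)\big(\mathcal E(\mathcal H_k)-\mathcal E(h^*)\big)+c\,\psi_n(k)\big]+\frac{ct}n.\tag{6}$$

*Both bounds hold in expectation without the term $ct/n$. If $K$ is continuous, they hold with a cap $r_n=o(\rho_n)$ depending only on $K$ and $d$. If $K$ is a Gaussian mixture or $d=1$, they hold with $r_n=Cn^{-(d+1)/(2d+1)}$.*

The next theorem bounds the remainder from below. Its proof uses only laws with $h^*\in\mathcal H_k$, so it applies to oracle inequalities with any leading constant.

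**Theorem 2.** *Let $p>1$, $1\le k\le\infty$, and let $K$ be nontrivial.*

*(a) With $\bar k=k\wedge N_n$,*
$$\mathcal R_n(k)\ge C^{-1}\,\frac{\bar k}{n}\log\frac{eN_n}{\bar k}.$$

*(b) If $K$ has a jump and $d\ge2$, then*
$$\mathcal R_n(k)\ge C^{-1}\Big(\frac{k\log n}n\wedge\rho_n\Big).$$

*(c) If $K$ has a jump and $k<\infty$, then $\liminf_{n\to\infty}n\mathcal R_n(k)/\log n\ge c'kd^2$, where $c'>0$ depends only on $p$ and $K$.*

**Corollary 3.** *Let $p>1$ and let $K$ be nontrivial.*

*(a) If $K$ has a jump and $d\ge2$, then, uniformly in $n\geq2$ and $1\le k\le\infty$,*
$$\mathcal R_n(k)\asymp\frac{k\log n}n\wedge\rho_n .$$

*(b) If $K$ is continuous, then $\mathcal R_n(\infty)=o(\rho_n)$. If $K$ is a Gaussian mixture or $d=1$, then $\mathcal R_n(k)\asymp n^{-(d+1)/(2d+1)}$ for all $k\ge N_n$.*

*(c) If $h^*$ lies in the $L_1(P_X)$-closure of $\mathcal H_\infty$, then $g_n$ and $h_n$ have expected excess risk at most $cr_n$.*

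These three statements are proved in part D of the appendix.

**Remark 1.** Theorem 1 has the hypotheses of [1, Theorem 2], and the assumption of Corollary 3(c) follows from that of [1, Corollary 3]. For fixed $k$, the leading constant one and the first branch of $\psi_n$ can also be obtained from [7]. The advance over that work and over [8]–[10] is the cap $r_n$, together with its optimality. For example, take $d=2$, $p=4$ and the window kernel. The rate exponent is $2/5$ in [1] and at most $7/12$ from the convex hull bound. The true exponent is $3/5$.

**Remark 2.** For any nontrivial kernel and fixed $\varepsilon>0$, Theorems 1 and 2(a) give $\mathcal R_n(k)\asymp k\log n/n$ when $k\le N_n^{1-\varepsilon}$. For kernels without a jump, in the cases covered neither by this observation nor by the exact rate in Corollary 3(b), our bounds may differ by a factor of at most $C\log n$.

## IV. METRIC ENTROPY BOUNDS

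**Definition 1.** Let $\mathcal N(\epsilon,\mathcal F,L_2(\mu))$ be the least number of closed $\epsilon$-balls centered in $\mathcal F$ that cover $\mathcal F$. Put

$$H(\epsilon,\mathcal F)=\sup_\mu\log\mathcal N(\epsilon,\mathcal F,L_2(\mu)),\qquad L(\epsilon)=1+\max\{0,\log(1/\epsilon)\},$$

where $\mu$ ranges over finitely supported probability measures.

Allowing centers outside $\mathcal F$ changes the radius by at most a factor of two. We use the following known facts.

**Lemma 4.**

*(i) (cf. [2]) $H(\epsilon,\mathcal D_K)\le cd^2L(\epsilon)$ and $H(\epsilon,\mathcal H_k)\le ckd^2L(\epsilon)$, where $c$ depends only on $V$.*

*(ii) ([17, Theorem 6.2.1]) Any $l$ polynomials of degree at most two on $\mathbb R^d$ realize at most $C(d)\,l^d$ sign patterns in $\{-,0,+\}^l$.*

*(iii) ([15], [16, Lemma 5.14]) Let $d\ge2$, and suppose a family of sets has at most $al^d$ traces on every $l$-point set. Under any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\delta\in(0,1]$ has at most $C(a,d)\delta^{-d}$ members.*

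*(iv) ([8], [9, Theorem 2.6.9]) If a subset of the unit ball of a Hilbert space has covering numbers at most $a\epsilon^{-v}$ for $0<\epsilon<1$, then its closed convex hull has entropy at most $C(a,v)\epsilon^{-2v/(v+2)}$.*

For (i), write $K$ as a difference of two bounded monotone functions. A monotone function composed with the quadratic polynomials gives a class of pseudo-dimension at most $\binom{d+2}2$. The covering bound of [15] then gives the first estimate, and covering the weights gives the second. Fact (iii) is usually stated for counting measure. The general form follows by sampling, since repeating points creates no new traces.

Our key observation is that all nodes lie close to a single subspace, at a distance whose exponent depends on $d$ and not on $d^2$.

**Lemma 5.** *Let $d\ge2$, and let $F$ be a kernel with $|F|\le\eta\le1$ and variation at most $V$. Let $g_1,\dots,g_N\in\mathcal D_F$, let $\mu$ be a finitely supported probability measure, and let $m\in\mathbb N^+$. There is an orthogonal projection $\Pi$ in $L_2(\mu)$, of rank at most $2m$, such that*

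$$\max_i\|g_i-\Pi g_i\|^2\le C(d,V)\,\eta\, m^{-1/d}.$$

*Proof.* Write $g_i=F\circ Q_i$, and let $W(t)$ be the variation of $F$ on $[0,t]$. Fix a probability vector $\nu$ on $\{1,\dots,N\}$. Give $\{1,\dots,N\}\times[0,V]$ the product $\bar\nu$ of $\nu$ and the uniform law. For $x\in\mathbb R^d$ define

$$S_x=\{(i,u):W(Q_i(x))>u\}.$$

Since $|F(s)-F(t)|^2\le2\eta|W(s)-W(t)|$, we have

$$\sum_i\nu_i\big(g_i(x)-g_i(x')\big)^2\le2\eta V\,\bar\nu(S_x\triangle S_{x'}).\tag{7}$$

The set $\{t:W(t)>u\}$ is empty or a half-line. Hence membership of $(i,u)$ in $S_x$ is determined by the sign of one quadratic polynomial in $x$. By Lemma 4(ii), the family $\{S_x\}$ has at most $Cl^d$ traces on $l$ points.

Take a maximal $\delta$-separated subfamily, with $\delta=Cm^{-1/d}$. By Lemma 4(iii) it has at most $m$ members, and if $\delta>1$ it has just one. So the support of $\mu$ splits into at most $m$ cells, each having a representative $x'$ with $\bar\nu(S_x\triangle S_{x'})\le\delta$ throughout the cell. Let $\Pi_\nu$ be the projection onto functions constant on each cell. Integrating Eq. (7) gives

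$$\sum_i\nu_i\langle(I-\Pi_\nu)g_i,g_i\rangle\le2\eta V\delta .$$

The symmetric operators $T$ with $0\preceq T\preceq I$ and $\operatorname{tr}T\le m$ form a compact convex set containing every $\Pi_\nu$. By the minimax theorem, one such $T$ satisfies $\langle(I-T)g_i,g_i\rangle\le2\eta V\delta$ for all $i$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $1/2$. Then $\operatorname{rank}\Pi\le2m$ and $I-\Pi\preceq2(I-T)$. □

Applying Lemma 5 at every scale gives the following theorem, proved in part A of the appendix.

**Theorem 6.**

*(a) For all $\epsilon>0$, $H(\epsilon,\mathcal H_\infty)\le C(d,V)\big(L(\epsilon)/\epsilon^2\big)^{d/(d+1)}$.*

*(b) If $K$ is a Gaussian mixture or $d=1$, then $H(\epsilon,\mathcal H_\infty)\le C\epsilon^{-2d/(d+1)}$.*

*(c) If $K$ is continuous, then $H(\epsilon,\mathcal H_\infty)=o\big((L(\epsilon)/\epsilon^2)^{d/(d+1)}\big)$ as $\epsilon\to0$.*

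**Remark 3.** Exchanging the roles of points and sets, as in Lemma 5, comes from work on low-crossing spanning trees and discrepancy [13], [14]. Splitting a convex hull into a finite-dimensional part and a small residual appears in [10]. Part (b) combines Lemma 4(iii) and (iv) with the known fact that a Gaussian is a mixture of half-space indicators of finite total mass (see [18]).

## V. GENERALIZATION PERFORMANCE OF RADIAL BASIS FUNCTION NETWORKS

### A. Controlling the estimation error

**Definition 2.** Let $0<\theta<2$. A number $\rho\ge1/n$ is *$\theta$-admissible* for $\mathcal F$ if
$$H(\epsilon,\mathcal F)\le n\rho(\sqrt\rho/\epsilon)^\theta\qquad\text{for all }0<\epsilon\le\sqrt\rho.$$

The next lemma is a form of the offset symmetrization argument of [6], [7].

**Lemma 7.** *Let $\mathcal F$ be uniformly bounded by $B\ge1$, let $\rho$ be $\theta$-admissible for $\mathcal F$, and let $0<\gamma\le1/B$. Let $\bar P$ be either $P$ or $P_n$. With probability at least $1-e^{-t}$,*

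$$(P-P_n)f\le\gamma\bar Pf^2+\frac{32}\gamma\Big(c_\theta\rho+\frac tn\Big)\qquad\forall f\in\mathcal F,$$

*where $c_\theta\ge1$ depends only on $\theta$.*

Together with Section IV, it controls all pairs of networks at once.

**Theorem 8.** *The caps $r_n\geq 1/n$ can be chosen as described in Theorem 1 so that the following holds. For $0<\gamma\le2^{-p}$ there is $\lambda=\lambda(p,V,\gamma)$ such that, with probability at least $1-e^{-t}$, for all $f,h\in\mathcal H_\infty$ and both $\bar P\in\{P,P_n\}$,*

$$(P-P_n)(\ell_h-\ell_f)\le\frac\gamma2\bar P(\ell_h-\ell_f)^2+\lambda\Big[\psi_n(h)+\psi_n(f)+\frac tn\Big].\tag{8}$$

The quadratic term in Eq. (8) is absorbed by the exp-concavity of the $\ell_p$ loss, as in [7]. This is why the exponent $\alpha_p$ of Eq. (1) disappears.

**Lemma 9.** *There is $\kappa=\kappa(p)\in(0,2^{-p}]$ such that, for $f,g\in\mathcal H_\infty$ and $m=(f+g)/2$, pointwise,*

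$$\kappa\big[(\ell_f-\ell_g)^2+(\ell_m-\ell_g)^2\big]\le\tfrac12(\ell_f+\ell_g)-\ell_m .$$

Part B of the appendix proves these three statements. The two-step design (3), (4) is modeled on Audibert's star algorithm [5], and its quadratic term is related to sample variance penalization [19].

### B. Bounding the estimation error from below

Fano's inequality reduces lower bounds to the construction of separated networks.

**Lemma 10.** *Let $\mu$ be a probability measure on $\mathbb R^d$. Suppose that the $L_2(\mu)$-closure of $\frac12\mathcal H_k$ contains $M\ge16$ functions with norms at most $R$ and mutual distances at least $R/3$. Then*
$$\mathcal R_n(k)\ge c(p)\Big(R^2\wedge\frac{\log M}n\Big),$$
*even if only laws with $h^*\in\mathcal H_k$ are allowed.*

We build such networks from $s$ random oscillating layers of thickness $1/q$.

**Theorem 11.** *Let $K$ be nontrivial. There is $C_1=C_1(d,K)$ with the following property. Let $s\in\mathbb N^+$, $k\ge(d+2)s$, $\zeta\ge100$ and $q>0$, and assume one of the conditions*

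*(F) $q^d\ge C_1se^\zeta$;*

*(J) $K$ has a jump, $d\ge2$, $q^d\ge C_1s\zeta$ and $q\ge e^{2\zeta}$.*

*Then*
$$\mathcal R_n(k)\ge C^{-1}\Big(\frac1{sq}\wedge\frac{s\zeta}n\Big).$$

Both statements are proved in part C of the appendix.

**Remark 4.** Case (F) uses flat layers and is close to the ridge constructions of [11], [12]. Case (J) uses curved layers. Informally, curvature supplies $q^{d+1}$ distinguishable layers in a space of effective dimension $q^d$. Each layer then carries order $\log q$ bits even when $s$ is as large as $q^d/\log q$. This is the source of the logarithm in $\rho_n$.

## VI. CONCLUSIONS

The statistical cost of an RBF network grows linearly in its size and then saturates. The exponent at saturation is $(d+1)/(2d+1)$, whatever the nontrivial kernel and whatever $p>1$. For kernels with a jump and $d\ge2$, the oracle inequality (5) has the optimal order at every network size. The smaller logarithmic gaps of Remark 2 and the best dependence of $C_0$ on $d$ remain open. We make no claim that (3) and (4) can be solved efficiently.

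## APPENDIX

### A. Proofs on metric entropy bounds

*Proof of Theorem 6.* The entropy vanishes for $\epsilon\ge1$, so let $\epsilon<1$. If $d=1$, every network has variation at most $2V$ on $\mathbb R$. Monotone $[0,1]$-valued functions have entropy $O(1/\epsilon)$ under every probability measure [9, Theorem 2.7.5], and all three claims follow.

Now let $d\ge2$. Write $\mathcal B_F$ for the convex hull of $\pm\mathcal D_F$. Since $\mathcal H_\infty\subset\mathcal B_K+[-1,1]$, it suffices to treat $\mathcal B_K$.

(a) We prove that, for $F$ as in Lemma 5 and $C=C(d,V)$,

$$H(\epsilon,\mathcal B_F)\le C\big(\eta L(\epsilon)/\epsilon^2\big)^{d/(d+1)}+CL(\epsilon)^2.\tag{9}$$

Taking $F=K$ and $\eta=1$ then gives (a).

Fix $\mu$. By Lemma 4(i), $\mathcal D_F$ has an $\epsilon/2$-net $g_1,\dots,g_N$ with $\log(2N)\le\Lambda:=CL(\epsilon)$. Every element of $\mathcal B_F$ is within $\epsilon/2$ of $\mathcal B=\operatorname{conv}\{\pm g_i\}$. Let $D(u)$ be the least number of sets of diameter at most $u$ that cover $\mathcal B$. Then $D(u)=1$ for $u\ge2$.

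Given $u$, take $m=\lceil(\eta\Lambda/u^2)^{d/(d+1)}\rceil$ and the projection $\Pi$ of Lemma 5. We use Maurey's sampling argument [20]. A point of $(I-\Pi)\mathcal B$ is the mean of a random vector with values $\pm(I-\Pi)g_i$. An average of $s$ independent copies has mean squared error at most $C\eta m^{-1/d}/s$. Hence $(2N)^s$ balls of radius $u/4$ cover $(I-\Pi)\mathcal B$, where $s=\lceil16C\eta m^{-1/d}/u^2\rceil$. The choice of $m$ gives $s\Lambda\le\Lambda+16Cm$.

By a volume comparison, the image under $\Pi$ of a set of diameter $2u$ is covered by $17^{2m}$ balls of radius $u/4$. Refining a cover of diameter $2u$ by both families of balls yields

$$\log D(u)\le\log D(2u)+Cm+\Lambda .$$

Summing over the $O(L(\epsilon))$ scales $u=2^{j-1}\epsilon<2$, $j\geq0$, proves Eq. (9).

(b) Let $\xi\sim N(0,2I_d)$. Its length $R$ and direction $\vartheta$ are independent, so

$$e^{-|y|^2}=\mathbb E\cos(\xi\cdot y)=\mathbb E\,G(\vartheta\cdot y),\qquad G(s):=\mathbb E\cos(Rs).$$

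The derivative $G'(s)$ is a constant multiple of $\int_0^\infty r^de^{-r^2/4}\sin(rs)\,dr$. Two integrations by parts give $|G'(s)|\le C(1\wedge s^{-2})$. Also $G(-\infty)=0$ by the Riemann–Lebesgue lemma. Therefore

$$e^{-|y|^2}=\mathbb E\int G'(s)\,\mathbf 1\{\vartheta\cdot y\ge s\}\,ds .$$

Substitute $y=A^{1/2}(x-x_0)$. Each indicator becomes that of a half-space in $x$, possibly empty or all of $\mathbb R^d$, and the total mass $\|G'\|_1$ does not depend on $A$ or $x_0$. After mixing over scales, we see that $\mathcal B_K$ lies in a fixed multiple of the closed convex hull of signed half-space indicators.

Half-spaces have $O(l^d)$ traces on $l$ points. By Lemma 4(iii), their $L_2(\mu)$ covering numbers are at most $C\epsilon^{-2d}$. Lemma 4(iv) with $v=2d$ gives (b).

(c) Since $K$ has a limit at infinity, $K(t)=U(e^{-t})$ with $U$ continuous on $[0,1]$. The Bernstein polynomials of $U$ converge uniformly and have variation at most $V$. So for each $\eta\in(0,1]$ we can write $K=K_1+F$, where $K_1$ is a Gaussian mixture, $|F|\le\eta$, and $F$ has variation at most $2V$. Since $\mathcal B_K\subset\mathcal B_{K_1}+\mathcal B_F$, part (b) and Eq. (9) give

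$$\limsup_{\epsilon\to0}\frac{H(\epsilon,\mathcal B_K)}{(L(\epsilon)/\epsilon^2)^{d/(d+1)}}\le C(d,V)\,\eta^{d/(d+1)}.$$

Let $\eta\to0$. □

### B. Proofs on estimation error bounds

*Proof of Lemma 7.* Let $P_n'$ be the empirical measure of an independent sample $Z_1',\dots,Z_n'$, and put $\mu=(P_n+P_n')/2$. Replacing $P$ by $P_n'$ turns $(P-P_n)f-\gamma\bar Pf^2$ into

$$(P_n'-P_n)\tilde f-\gamma\mu f^2,\qquad\tilde f=f\pm\gamma f^2/2,$$

with the plus sign when $\bar P=P_n$. Let $\sigma_i$ be independent random signs, and put

$$W_f=\sum_i\sigma_i\big(\tilde f(Z_i')-\tilde f(Z_i)\big),\qquad\Xi=\sup_f\big[W_f-\gamma n\mu f^2\big].$$

Jensen's inequality and exchangeability give, for $s>0$,

$$\mathbb E\exp\Big(sn\sup_f\big[(P-P_n)f-\gamma\bar Pf^2\big]\Big)\le\mathbb Ee^{s\Xi}.\tag{10}$$

Condition on both samples. The map $u\mapsto u\pm\gamma u^2/2$ is $2$-Lipschitz on $[-B,B]$. Hence, for $f,g\in\mathcal F\cup\{0\}$ and all $s>0$,

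$$\mathbb E_\sigma e^{s(W_f-W_g)}\le\exp\big(8ns^2\mu(f-g)^2\big).\tag{11}$$

Let $\pi_jf$ be a point nearest to $f$ in a minimal $2^{-j}\sqrt\rho$-net of $\mathcal F$ in $L_2(\mu)$. Since $\mu(\pi_0f)^2\le2\mu f^2+2\rho$, we have $\Xi\le\gamma n\rho+\sum_{j\ge0}M_j$, where

$$M_0=\max_f\Big[W_{\pi_0f}-\frac{\gamma n}2\mu(\pi_0f)^2\Big],\qquad M_j=\max_f\big[W_{\pi_jf}-W_{\pi_{j-1}f}\big]\quad(j\ge1).$$

Take $s=\gamma/32$. Then Eq. (11) gives $\mathbb E_\sigma e^{2sM_0}\le e^{n\rho}$. For $j\ge1$, $M_j$ is a maximum over at most $\exp(2n\rho2^{j\theta})$ pairs, each at distance at most $3\cdot2^{-j}\sqrt\rho$.

Apply Hölder's inequality with weights $w_0=1/2$ and $w_j\propto2^{-j(1+\theta/2)}$, normalized by $\sum_{j\ge1}w_j=1/2$. This yields

$$\log\mathbb E_\sigma e^{s\Xi}\le n\rho\Big[s\gamma+\frac12+\sum_{j\ge1}\Big(2w_j2^{j\theta}+\frac{72s^24^{-j}}{w_j}\Big)\Big]\le c_\theta n\rho,$$

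because $\theta<2$ and $\gamma\le1$. Eq. (10) and Markov's inequality finish the proof. □

*Proof of Theorem 8.* We first find admissible levels. For $\rho\ge1/n$ and $\epsilon\le\sqrt\rho$,

$$L(\epsilon)\le2\log n\,\big(1+\log(\sqrt\rho/\epsilon)\big).$$

For $u\geq1$ we have $1+\log u\le u\wedge du^{1/d}$. So by Lemma 4(i), $ckd^2\log n/n$ is $1$-admissible for $\mathcal H_k$.

Let $\theta=(2d+1)/(d+1)$. Suppose that $H(\epsilon,\mathcal H_\infty)\le A(L(\epsilon)^a/\epsilon^2)^{d/(d+1)}$ for $\epsilon\le\sqrt\rho$, with $a\in\{0,1\}$. The same inequalities show that $\rho\geq1/n$ is $\theta$-admissible for $\mathcal H_\infty$ whenever

$$n\rho\ge2dA\big((\log n)^a/\rho\big)^{d/(d+1)}.$$

Theorem 6(a) therefore permits $\rho=C(d,V)\rho_n$, and Theorem 6(b) permits $\rho=Cn^{-(d+1)/(2d+1)}$. Under Theorem 6(c), every fixed positive multiple of $\rho_n$ is admissible for large $n$, so some admissible sequence is $o(\rho_n)$. In each case set $r_n=c_\theta\rho$.

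The class $\mathcal F_k=\{\ell_h-\ell_f:f,h\in\mathcal H_k\}$ is bounded by $2^p$. The loss is $p2^{p-1}$-Lipschitz, so $H(p2^p\epsilon,\mathcal F_k)\le2H(\epsilon,\mathcal H_k)$. Thus multiplying an admissible level for $\mathcal H_k$ by $(p2^p)^2$ gives one for $\mathcal F_k$.

Apply Lemma 7, with $\gamma/2$ in place of $\gamma$, to every $\mathcal F_k$ and both choices of $\bar P$. Use confidence parameter $t+k+2$ for finite $k$ and $t+2$ for $k=\infty$. The failure probabilities sum to less than $e^{-t}$. Given $f$ and $h$, take the better of the bounds for $\mathcal F_\infty$ and for the least $k$ with $f,h\in\mathcal H_k$. This is Eq. (8). □

*Proof of Lemma 9.* Put $\eta=(p-1)/(p2^p)$. The function $e^{-\eta|u|^p}$ is continuously differentiable and has non-positive second derivative for $0<|u|\le2$. It is therefore concave on $[-2,2]$. With $D=\ell_f-\ell_g$ and $J=\frac12(\ell_f+\ell_g)-\ell_m$, concavity gives

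$$\eta J\ge\log\cosh(\eta D/2)\ge\eta^2D^2/16,$$

since $|\eta D|\le1$. Moreover $\ell_m-\ell_g=D/2-J$ and $0\le J\le2^p$. Hence $(\ell_m-\ell_g)^2\le D^2/2+2^{p+1}J$, and both squares are bounded by a multiple of $J$. □

### C. Proofs on lower bounds

*Proof of Lemma 10.* After a small perturbation, the functions lie in $\frac12\mathcal H_k$, have norms at most $2R$, and are $R/4$-separated. For $h\in\frac12\mathcal H_k$, define a law $P_h$ by $X\sim\mu$, $Y\in\{-1,1\}$ and $\Pr\{Y=1\mid X\}=\pi(h(X))$, where

$$\pi(a)=\frac{(1+a)^{p-1}}{(1+a)^{p-1}+(1-a)^{p-1}},\qquad|a|\le\tfrac12 .$$

The conditional risk $u\mapsto\pi(a)(1-u)^p+(1-\pi(a))(1+u)^p$ has zero derivative at $u=a$. Its second derivative on $(-1,1)$ is at least some $c(p)>0$, because $\pi(a)$ stays away from $0$ and $1$ and one of $1\pm u$ lies in $[1,2]$. Clipping an estimator to $[-1,1]$ does not increase its risk. Thus $h^*=h$, and every clipped $\hat h$ satisfies

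$$\mathcal E(\hat h)-\mathcal E(h)\ge c\|\hat h-h\|^2_{L_2(\mu)}.$$

We also have $\mathrm{KL}(P_h\|P_0)\le4\mu(\pi(h)-\tfrac12)^2\le c\|h\|_{L_2(\mu)}^2$.

Scale all $M$ functions by $w\le1$, where $w^2R^2=R^2\wedge(c''\log M/n)$ and $c''=c''(p)$ is so small that $n\,\mathrm{KL}(P_h\|P_0)\le\frac14\log M$ for each scaled function. By Fano's inequality, any test among these laws has average error probability at least

$$1-\frac{\frac14\log M+\log2}{\log M}\ge\frac12.$$

So under one of the laws, $\|\hat h-h\|\ge wR/8$ with probability at least $1/2$. □

The next lemma turns an exponential moment bound into a packing.

**Lemma 12.** *Let $a$ be a symmetric random vector in a separable Hilbert space, with $1/2\le\|a\|^2\le1$. Let $s\in\mathbb N^+$ and $\zeta\ge100$. Suppose that every possible value $g$ of $a$ satisfies*

$$\mathbb E\cosh(\zeta\langle a,g\rangle)\le1+\frac\zeta{16s}.\tag{12}$$

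*Then there are at least $e^{s\zeta/32}\geq16$ sums of $s$ values of $a$ whose squared norms are at most $5s/4$ and whose mutual squared distances exceed $s/4$.*

*Proof.* Let $S=a_1+\dots+a_s$ be a sum of independent copies of $a$. Eq. (12) gives $\mathbb E\langle a_1,a_2\rangle^2\le1/(8s\zeta)$. By symmetry the variables $\langle a_i,a_j\rangle$, $i<j$, are orthogonal, so $\sum_{i\ne j}\langle a_i,a_j\rangle$ has second moment at most $s/(4\zeta)$. By Chebyshev's inequality, $s/4\le\|S\|^2\le5s/4$ with probability at least $3/4$.

Put $\Phi(w)=\mathbb Ee^{\zeta\langle a,w\rangle}$. Fubini's theorem, symmetry and Eq. (12) give $\mathbb E\Phi(S)\le e^{\zeta/16}$. Call a sum $w$ *good* if $s/4\le\|w\|^2\le5s/4$ and $\Phi(w)\le4e^{\zeta/16}$. Then $S$ is good with probability at least $1/2$.

If $S$ and $w$ are good and $\|S-w\|^2\le s/4$, then $\langle S,w\rangle\ge s/8$. For fixed good $w$, this event has probability at most

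$$e^{-s\zeta/8}\Phi(w)^s\le(4e^{-\zeta/16})^s .$$

A maximal separated family of good sums therefore has at least $\frac12(e^{\zeta/16}/4)^s\ge e^{s\zeta/32}$ members. □

*Proof of Theorem 11.* Let $\mu$ be uniform on $[0,1]^d$, and write $x=(u,v)\in\mathbb R^{d-1}\times\mathbb R$.

*Step 1: available profiles.* In case (F), put $\chi(t)=K(t^2)$. Its composition with any nonconstant affine function is a node whose matrix $A$ has rank one.

In case (J), put $\chi(t)=K(t_0+)$ for $t>0$ and $\chi(t)=K(t_0-)$ for $t\le0$. Let $\Gamma(u)=(u-u_0)^TB(u-u_0)+v_0$ with $B$ positive definite. For $\eta>0$, the function

$$Q_\eta(x)=\eta(u-u_0)^TB(u-u_0)+t_0\Big(1+\frac{\eta(v_0-v)}{2t_0}\Big)^2$$

has the form required of a node, and $Q_\eta=t_0+\eta(\Gamma(u)-v)+O(\eta^2)$. Hence

$$\lim_{\eta\downarrow0}K(Q_\eta(x))=\chi(\Gamma(u)-v)\qquad\text{whenever }v\ne\Gamma(u).\tag{13}$$

In particular, $\chi(q(\Gamma(u)-v)+j)$ is an $L_2(\mu)$-limit of nodes for every real $j$.

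*Step 2: random layers.* Let $\Delta\chi(t)=\chi(t+1)-\chi(t)$ and $\phi=\Delta^{d+1}\chi$. Since $\chi$ has bounded variation, $\Delta\chi\in L_1\cap L_\infty$. It is nonzero in $L_1$, since otherwise $\chi$ would equal its limit at $+\infty$ almost everywhere. From $\hat\phi(\omega)=(e^{2\pi i\omega}-1)^d\,\widehat{\Delta\chi}(\omega)$ we obtain

$$0<\|\phi\|_2<\infty,\qquad|\hat\phi(\omega)|^2\le C(1\wedge|\omega|)^{2d}\le C|\omega|^{d-1}.\tag{14}$$

Put $\phi_q(t)=\sqrt q\,\phi(qt)/\|\phi\|_2$ and

$$a(u,v)=\sigma\,\phi_q(\Gamma(u)-v),\qquad\Gamma(u)=\tfrac14+\beta_0+\beta\cdot u+\alpha|u|^2 .$$

Here $\sigma$ is a random sign, and $\beta_0$ and the coordinates of $\beta$ are uniform on $(0,1/(4d))$. In case (F), $\alpha=0$. In case (J), $\alpha$ is uniform on the same interval. All these variables are independent.

On the cube, $1/4\le\Gamma\le3/4$. Thus $1/2\le\|a\|^2\le1$ once $q$ is large, which a large $C_1$ ensures.

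*Step 3: second moment.* Fix $\alpha$ and $g\in L_2(\mu)$, extended by zero outside the cube. Put $\tilde g(u,v)=g(u,v+\frac14+\alpha|u|^2)$, so that $\|\tilde g\|_2=\|g\|$. Then $\langle a,g\rangle=\sigma I(\beta,\beta_0)$, where

$$I(\beta,\beta_0)=\int\tilde g(u,v)\,\phi_q(\beta_0+\beta\cdot u-v)\,du\,dv .$$

The Fourier transform of $I$ in $\beta_0$ is $\hat\phi_q(\omega)\,\hat{\tilde g}(-\omega\beta,\omega)$. Plancherel's theorem, the substitution $\xi=-\omega\beta$ and Eq. (14) give

$$\int_{\mathbb R^d}I^2=\int|\hat\phi_q(\omega)|^2|\omega|^{1-d}\,|\hat{\tilde g}(\xi,\omega)|^2\,d\xi\,d\omega\le Cq^{-d}\|g\|^2 .$$

The density of $(\beta,\beta_0)$ is at most $(4d)^d$. Consequently

$$\mathbb E\big[\langle a,g\rangle^2\mid\alpha\big]\le Cq^{-d}\|g\|^2.\tag{15}$$

*Step 4: verification of Eq. (12).* Let $g$ be a value of $a$, with surface $\Gamma'$ and curvature parameter $\alpha'$. Put $G=\langle a,g\rangle$, so that $|G|\le1$. In case (F), the inequality $\cosh(\zeta G)\le1+e^\zeta G^2$ and Eq. (15) give Eq. (12) for large $C_1$.

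In case (J), $\phi$ is supported in $[-d-1,0]$. So $a(u,\cdot)$ and $g(u,\cdot)$ have disjoint supports unless $|\Gamma(u)-\Gamma'(u)|\le(d+1)/q$. As a polynomial in $u_1$, $\Gamma-\Gamma'$ has leading coefficient $\alpha-\alpha'$. The last inequality therefore forces $u_1$ to lie within $C(q|\alpha-\alpha'|)^{-1/2}$ of one of its two complex roots. The Cauchy–Schwarz inequality in $v$ now gives

$$|G|\le C(q|\alpha-\alpha'|)^{-1/2}.$$

Use $G^4\le G^2|G|$, condition on $\alpha$, and apply Eq. (15). Since $\mathbb E|\alpha-\alpha'|^{-1/2}\le C$, we get $\mathbb EG^4\le Cq^{-d-1/2}$. As $q\ge e^{2\zeta}$,

$$\mathbb E\cosh(\zeta G)-1\le\tfrac12\zeta^2\,\mathbb EG^2+e^\zeta\,\mathbb EG^4\le C\zeta^2q^{-d}\le\frac{C\zeta}{C_1s}.$$

This gives Eq. (12) for large $C_1$.

*Step 5: conclusion.* The function $\phi$ combines $d+2$ translates of $\chi$ with total absolute weight $2^{d+1}$. Multiply the sums from Lemma 12 by $\|\phi\|_2/(2^{d+2}s\sqrt q)$. By Step 1, the results lie in the closure of $\frac12\mathcal H_k$. They satisfy the hypotheses of Lemma 10 with $R^2\asymp1/(sq)$ and $\log M\ge s\zeta/32$. □

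### D. Proofs on the generalization error bounds

*Proof of Theorem 1.* Take $\gamma=\tau\kappa$, with $\kappa$ from Lemma 9. Take $\lambda$ and $r_n$ from Theorem 8, and work on the event (8). Write $\mathrm{pen}=\lambda\psi_n$ and $D_n(h,g)=P_n(\ell_h-\ell_g)^2$.

Fix $f\in\mathcal H_k$ and let $m=(f+g_n)/2\in\mathcal H_\infty$. Since $\psi_n$ is nondecreasing and subadditive, $\mathrm{pen}(m)\le\mathrm{pen}(f)+\mathrm{pen}(g_n)$. Also $\frac12D_n(h_n,f)\le D_n(h_n,g_n)+D_n(f,g_n)$. Using in turn Eq. (8), Eq. (4), Lemma 9 and Eq. (3), we obtain

$$\begin{aligned}
\mathcal E(h_n)-\mathcal E(f)
&\le\mathcal E_{\boldsymbol z}(h_n)+\mathrm{pen}(h_n)+\gamma D_n(h_n,g_n)+\gamma D_n(f,g_n)-\mathcal E_{\boldsymbol z}(f)+\mathrm{pen}(f)+\tfrac{\lambda t}n\\
&\le\mathcal E_{\boldsymbol z}(m)+\gamma D_n(m,g_n)+\gamma D_n(f,g_n)-\mathcal E_{\boldsymbol z}(f)+\mathrm{pen}(g_n)+2\,\mathrm{pen}(f)+\tfrac{\lambda t+1}n\\
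&\le\tfrac12\big[\mathcal E_{\boldsymbol z}(g_n)+2\,\mathrm{pen}(g_n)-\mathcal E_{\boldsymbol z}(f)\big]+2\,\mathrm{pen}(f)+\tfrac{\lambda t+1}n\\
&\le3\,\mathrm{pen}(f)+\tfrac{\lambda t+2}n .
\end{aligned}$$

Since $\psi_n(k)\ge1/(2n)$, taking infima over $f$ and $k$ proves Eq. (5).

For Eq. (6), put $e_1=\mathcal E(g_n)-\mathcal E(h^*)$ and $e_2=\mathcal E(f)-\mathcal E(h^*)$. Lemma 9 and $\mathcal E(m)\ge\mathcal E(h^*)$ give $\frac\gamma2P(\ell_{g_n}-\ell_f)^2\le\frac\tau4(e_1+e_2)$. Then Eq. (8) with $\bar P=P$, together with Eq. (3), yields

$$e_1-e_2\le\frac\tau4(e_1+e_2)+3\,\mathrm{pen}(f)+\frac{\lambda t+1}n .$$

Eq. (6) follows because $(4+\tau)/(4-\tau)\le1+\tau$. The estimators do not depend on $t$, so integrating the tails gives the bounds in expectation. □

*Proof of Theorem 2.* We begin with a single node. Choose $t_1$ with $K(t_1)\ne K(\infty)$. Let $\mu$ be uniform on $M=16\lceil\sqrt n\rceil$ distinct points $x_j$, and fix a unit vector $e$. As $r\downarrow0$, the functions

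$$\tfrac14\big[K\big(r^{-2}|x-x_j-r\sqrt{t_1}\,e|^2\big)-K(\infty)\big]\in\tfrac12\mathcal H_1$$

converge in $L_2(\mu)$ to a fixed nonzero multiple of $\mathbf 1_{\{x_j\}}$. Lemma 10 gives

$$\mathcal R_n(k)\ge C^{-1}\log n/n\qquad\text{for all }k\ge1.\tag{16}$$

(a) If $\bar k<d+2$, use Eq. (16). Otherwise put

$$s=\lfloor\bar k/(d+2)\rfloor,\qquad T=N_n/s,\qquad\zeta=100+\log T,\qquad q=(C_1e^{100}N_n)^{1/d}.$$

Condition (F) holds, and $1/(sq)\asymp sT^2/n$. Since $T^2\ge\log(eT)$ and $s\asymp\bar k$, Theorem 11 proves (a).

(b) Put $k'=k\wedge(n\rho_n/\log n)$. If $k'<d+2$, use Eq. (16). Otherwise put

$$s=\lfloor k'/(d+2)\rfloor,\qquad\zeta=100+\frac{\log(n\log n)}{4d+2},\qquad q=C_2(n\log n)^{1/(2d+1)}.$$

Then $\zeta\asymp\log n$, $s\zeta\le Cn\rho_n$ and $q^d=C_2^dn\rho_n$. So (J) holds for a large constant $C_2\ge e^{200}$. Moreover $1/(sq)\ge\rho_n/C_2$ and $s\zeta/n\asymp k'\log n/n$. Theorem 11 proves (b).

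(c) For $d\le4$ this follows from (a). For $d\ge5$, let $D=\lfloor(d-1)/4\rfloor$ and $M=\lceil\sqrt n\rceil$. Among the coordinates of $u\in\mathbb R^{d-1}$, reserve $D$ single coordinates and $D$ triples, all disjoint. For $i,j\le D$ and $z\in\{1,\dots,kM\}$, let $u_{ijz}$ have $i$-th single coordinate $1$, $j$-th triple $(1,z,z^2)$, and zeros elsewhere.

For any array $(z_{ij})$ with entries in $\{1,\dots,kM\}$, there is a quadratic form $B$, bilinear in the singles and triples, with $B(u_{ijz})=-(z-z_{ij})^2$. Choose $\alpha$ so large that $\alpha|u|^2+B(u)$ is positive definite for all these arrays. Let $\mu$ be uniform on the points $(u_{ijz},\alpha|u_{ijz}|^2)$. For $\Gamma=\alpha|u|^2+B+\frac12$, at these points we have

$$\Gamma(u)-v=\tfrac12-(z-z_{ij})^2.$$

By Eq. (13), a limit of nodes equals $K(t_0+)$ at one freely chosen point of each group $(i,j)$, and $K(t_0-)$ at the other points.

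Split every group into $k$ blocks of $M$ points, giving $l=kD^2$ blocks. The closure of $\frac12\mathcal H_k$ then contains

$$\frac{K(t_0+)-K(t_0-)}{4k}\,\mathbf 1_S$$

for every set $S$ with one point in each block. Greedy selection gives at least $M^l/(2^lM^{l/2})=(M/4)^{l/2}$ such sets, any two differing in at least $l/2$ blocks. For large $n$, Lemma 10 yields

$$\mathcal R_n(k)\ge c'\Big(\frac1{k^2\sqrt n}\wedge\frac{kd^2\log n}n\Big),$$

which proves (c). □

*Proof of Corollary 3.* Theorem 1 gives $\mathcal R_n(k)\le c\psi_n(k)$. This includes $k=\infty$, because $\mathcal E(\mathcal H_\infty)=\inf_k\mathcal E(\mathcal H_k)$. Together with Theorem 2, it proves (a) and (b). In (c), the Lipschitz property of the loss gives $\mathcal E(\mathcal H_\infty)=\mathcal E(h^*)$, so it suffices to let $k\to\infty$ in Theorem 1. □

## REFERENCES

[1] Y. Lei, L. Ding, and W. Zhang, "Generalization performance of radial basis function networks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

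[2] A. Krzyżak and T. Linder, "Radial basis function networks and complexity regularization in function learning," *IEEE Trans. Neural Netw.*, vol. 9, pp. 247–256, 1998.

[3] P. Niyogi and F. Girosi, "On the relationship between generalization error, hypothesis complexity, and sample complexity for radial basis functions," *Neural Comput.*, vol. 8, pp. 819–842, 1996.

[4] J.-Y. Audibert, "Fast learning rates in statistical inference through aggregation," *Ann. Stat.*, vol. 37, 2009.

[5] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Proc. NIPS*, 2007.

[6] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

[7] S. Vijaykumar, "Localization, convexity, and star aggregation," in *Proc. NeurIPS*, 2021, arXiv:2105.08866.

[8] K. Ball and A. Pajor, "The entropy of convex bodies with 'few' extreme points," *London Math. Soc. Lecture Note Ser.*, vol. 158, pp. 25–32, 1990.

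[9] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[10] O. Bousquet, V. Koltchinskii, and D. Panchenko, "Some local measures of complexity of convex hulls and generalization bounds," in *Proc. COLT*, 2002, arXiv:math/0405340.

[11] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, 1996.

[12] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, 2024, arXiv:2101.12365.

[13] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, vol. 4, 1989.

[14] J. Matoušek, E. Welzl, and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, vol. 13, 1993.

[15] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

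[16] J. Matoušek, *Geometric Discrepancy*. Springer, 1999.

[17] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[18] P. C. Kainen, V. Kůrková, and A. Vogt, "A Sobolev-type upper bound for rates of approximation by linear combinations of Heaviside plane waves," *J. Approx. Theory*, vol. 147, 2007.

[19] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," in *Proc. COLT*, 2009.

[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
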